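\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Tf}{\mathcal{T}_{\mathrm{floor}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\bar\Phi}

\title{\textbf{Model Order Selection without Separation or Mixing\\ via Guarded Step-Down Thresholding}\\[0.5em]
\large \textit{Short title:} Guarded Step-Down Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We introduce guarded step-down thresholding (GSDT), a model order selection algorithm based on exceedance counts over a deterministic grid. Kharin (2026) proved that a dithered step-down rule recovers the order without a detection threshold if the shifts are widely separated and the noise satisfies the mixing conditions of extreme value theory. We remove both requirements for all stationary Gaussian noise and for stationary Lipschitz functionals of Gaussian vectors. Consider $M$ statistics in Gaussian noise of variance at most $\sigma^2$, of which at most $m=o(M)$ are shifted. The probability that GSDT fails while the weakest component exceeds the noise maximum by $\Delta$ is at most $\exp\{-(1+o(1))(\Delta/\sigma)\sqrt{2\ln(M/m)}\}$, uniformly in the covariance and the shifts. No estimator has a better exponent. For Lipschitz functionals, the optimal exponent is smaller by exactly the factor $\sqrt2$. The main tool is a non-asymptotic bound on the largest upper spacing of the noise. We also remove the separation requirement for light-tailed non-Gaussian noise with a logarithmic mixing rate.
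\end{abstract}

\noindent\textbf{Keywords:} family-wise error rate; Gaussian isoperimetry; minimax risk; model order selection; spacings.

\medskip
\noindent\textbf{MSC 2020:} 60G70, 60G15, 62C20.

\section{Introduction}
This paper concerns the estimation of the number $\nu$ of shifted statistics among $M$ statistics observed in stationary noise. A fixed threshold must lie above every likely value of the noise maximum, so it can miss components that exceed the realized maximum. Kharin (2026) addressed this problem with dithered differential step-down thresholding (DSDT), which descends a randomly shifted grid of step $\Delta$ until two statistics share a cell. The main theorem of that paper (its Theorem~4) gives consistency under three hypotheses. First, the weakest component exceeds the noise maximum by $\Delta$. Second, the distances between the shifts tend to infinity. Third, the noise satisfies Leadbetter's condition $D(u_n)$, has a positive extremal index, and lies in a maximum domain of attraction, with either a vanishing scale sequence or nearly tied cluster maxima. With $K$ dithers, the error in white Gaussian noise decays like $(\ln M)^{-K/2}$.

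We propose guarded step-down thresholding (GSDT), which tests only thresholds that have an empty band below them. GSDT is consistent under the three hypotheses above. For stationary Gaussian noise with any covariance, and for Lipschitz functionals such as moduli and envelopes, it needs only the first hypothesis and an upper bound $m=o(M)$ on $\nu$. If the noise is ergodic, this bound need not be known. The error is exponentially small in $\sqrt{\ln(M/m)}$, and the exponent is minimax.

These results rest on a bound for the largest of the top $m$ noise spacings. The noise maximum may have no limit law, so we argue geometrically. By stationarity, each possible set of top values has small probability. By Gaussian isoperimetry, the corresponding regions of the sample space expand quickly when enlarged. A large spacing keeps the enlarged regions from overlapping much, and hence their total probability is small.

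We now turn to related work. Spacing rules were used by Burridge and Taylor (2006) for outliers, and by Onatski (2010) and Passemier and Yao (2012) for eigenvalues. GSDT is a count-based interpolation between the rules of the last two papers. Kharin (2026, Remark~3 and Section~6) also considers a spacing rule, and allows groups of equal shifts of bounded size under the same mixing conditions. Our contribution is the analysis of such rules without separation or mixing. For stationary Gaussian sequences, Welsch (1973) found the limit law of the top two values under Berman's condition, and Mittal and Ylvisaker (1975) treated maxima under regular forms of strong dependence. Chatterjee (2014) and Ding et al.\ (2015) obtain many near-maxima of superconcentrated fields, on a coarser scale than that of spacings. Shen (2026) bounds the probability that Gaussian spacings are small, whereas we bound the probability that they are large. Gao and Stoev (2020) give support recovery boundaries for thresholding under relative stability of the maxima.

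Three ideas in our proof have earlier sources. Samorodnitsky and Shen (2013) showed that stationarity delocalizes the maximum. Tillich and Z\'emor (2004) applied Gaussian isoperimetry to decoding regions. Enlarging disjoint sets and bounding their overlap is the sphere packing method of Blichfeldt (1929).

The contributions are: (i) a spacing inequality without mixing conditions (Theorem~\ref{thgap}); (ii) exact order recovery without separation (Theorem~\ref{thmain}); (iii) non-asymptotic error bounds with the minimax exponent (Theorems~\ref{thrate} and~\ref{thlow}); (iv) removal of the margin $\Delta$ for nondegenerate Gaussian noise when $m$ grows moderately (Corollary~2); and (v) mixing-free bounds for the original DSDT algorithm (Corollary~3).

\section{Problem Formulation and Algorithm}

\subsection{Observation Model and Risk}
We observe
\[
V_i=d_i+\varepsilon_i,\qquad i\in\{1,\dots,M\},
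\]
where the shifts $d_i\ge0$ are deterministic and $\{\varepsilon_i\}_{i\in\mathbb Z}$ is strictly stationary. Put $S=\{i:d_i>0\}$, $N=\{i:d_i=0\}$ and $\nu=|S|$. The set $S$ is arbitrary. The deterministic components $V_i$, $i\in S$, are ordered as $V^S_{(1)}\ge\dots\ge V^S_{(\nu)}$. The noise components $V_i$, $i\in N$, are ordered as $V^N_{(1)}\ge V^N_{(2)}\ge\cdots$.

Let $\hat\nu(\T)=\#\{i:V_i\ge\T\}$. A data-dependent threshold $\hat\T$ selects the model $\hat S=\{i:V_i\ge\hat\T\}$. Its family-wise error rate is $\mathrm{FWER}=\Pr(V^N_{(1)}\ge\hat\T)$, and its risk is $\Pr(\hat\nu(\hat\T)\ne\nu)$. We write $\Pb$ for the standard normal tail function and $\varphi$ for the density.

\subsection{Algorithm}
The parameters are a margin $\Delta>0$, integers $J\ge2$ and $m\ge1$, and a floor $\Tf\in[-\infty,\infty)$, which may depend on the data. We always assume $M-\nu\ge m+1$. The grid is $(\Delta/J)\mathbb Z$, and the guard width is $w=\Delta-\Delta/J$. A grid point $\T$ is called \emph{clear} if $\hat\nu(\T-w)=\hat\nu(\T)$, that is, if $[\T-w,\T)$ contains no statistic.

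Start from any grid point $\T_0$ with $\hat\nu(\T_0-w)=0$. Let $\T_1>\T_2>\cdots$ be the clear points below it, and set
\[
k_{\mathrm{stop}}=\min\{k\ge1:\ \hat\nu(\T_k)-\hat\nu(\T_{k-1})\ge m+1\}.
\]
GSDT uses the threshold $\hat\T=\max(\T_{k_{\mathrm{stop}}-1},\Tf)$, with $\hat\T=\Tf$ if there is no such $k$. The estimate is $\hat\nu_{\mathrm{GSDT}}=\hat\nu(\hat\T)$.

\section{Assumptions and preliminary results}

\subsection{Deterministic shifts}
Define
\[
G_m=\max_{1\le k\le m}\big(V^N_{(k)}-V^N_{(k+1)}\big),\qquad
\Omega_D=\big\{V^S_{(\nu)}>V^N_{(1)}+\Delta,\ V^S_{(\nu)}\ge\Tf\big\},
\]
where $\Omega_D$ is the sure event if $\nu=0$. Let $\Omega_S$ be the event that every run $V^S_{(k)},\dots,V^S_{(k+m)}$ has a spacing larger than $\Delta$. If $\nu\le m$, there is no such run, and $\Omega_S$ is the sure event.

\begin{lemma}\label{lempath}
On $\{G_m\le w\}$, GSDT selects no noise component. On $\{G_m\le w\}\cap\Omega_D\cap\Omega_S$, it selects $\hat S=S$.
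\end{lemma}
\begin{proof}
Let $\T_{r-1}$ be the lowest clear point strictly above $V^N_{(1)}$. Suppose $\T_r>V^N_{(m+1)}$. Then $V^N_{(k+1)}<\T_r\le V^N_{(k)}$ for some $k\le m$. Since $\T_r$ is clear, $V^N_{(k+1)}<\T_r-w$, which contradicts $G_m\le w$. Hence $[\T_r,\T_{r-1})$ contains at least $m+1$ noise components. Thus $k_{\mathrm{stop}}\le r$ and $\hat\T>V^N_{(1)}$.

If two consecutive statistics $y<y'$ satisfy $y'-y>\Delta$, then the grid point in $(y+w,y+\Delta]$ is clear and lies strictly between them. On $\Omega_D$, this gives $\T_{r-1}<V^S_{(\nu)}$. For $k<r$, it shows that $[\T_k,\T_{k-1})$ contains a run of deterministic components with no spacing larger than $\Delta$. On $\Omega_S$, such a run has at most $m$ members. So $k_{\mathrm{stop}}=r$ and $V^N_{(1)}<\hat\T\le V^S_{(\nu)}$.
\end{proof}

\subsection{Noise assumptions}
We consider two alternative noise classes.

\begin{assumption}\label{asG}
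The vector $(\varepsilon_1,\dots,\varepsilon_M)$ has the law of $(f_1(Z),\dots,f_M(Z))$, where $Z$ is a standard Gaussian vector of any finite dimension and each $f_i$ is $\sigma$-Lipschitz. The law of the noise may change with $M$, while $\sigma$ is fixed. We put $\kappa=1$ if all $f_i$ are affine, and $\kappa=1/\sqrt2$ in general.
\end{assumption}

\textbf{Remark 1.} The affine case consists of all stationary Gaussian sequences of variance at most $\sigma^2$. The general case includes their moduli and the Euclidean norms of stationary vector Gaussian sequences. Long memory, periodicity and non-ergodicity are allowed. For example, equicorrelated noise is covered, although it violates $D(u_n)$ because its centered maximum has a normal limit.

\begin{assumption}\label{asM}
The law of the noise does not depend on $M$. Its marginal distribution $F$ lies in a maximum domain of attraction with scale sequence $a_n\to0$. The sequence has an extremal index $\theta\in(0,1]$, and its strong mixing coefficients satisfy $\alpha(k)=O(1/\ln k)$.
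\end{assumption}

This is the vanishing-scale case of Kharin (2026, Assumption~2), with $D(u_n)$ strengthened to a logarithmic mixing rate.

\begin{lemma}\label{lemdeloc}
For any stationary noise, any $i\le M$, $x\in\mathbb R$ and $r\ge1$,
\[
\Pr\big(\varepsilon_i>x,\ \#\{1\le j\le M:\varepsilon_j>x\}\le r\big)\le 2r/M .
\]
\end{lemma}
\begin{proof}
Let $\ell=\lceil M/2\rceil$. Reversing time if necessary, we may assume $i+\ell-1\le M$. Let $B_u$ be the event that $\varepsilon_u>x$ and at most $r$ of $\varepsilon_u,\dots,\varepsilon_{u+\ell-1}$ exceed $x$. The event in the statement is contained in $B_i$. At most $r$ of $B_1,\dots,B_\ell$ occur together, because the window of the first one that occurs contains the indices of all the others. By stationarity, $\ell\Pr(B_i)\le r$.
\end{proof}

\begin{lemma}\label{lemover}
Let $\{f_i\}$ be $1$-Lipschitz functions, and let $z_1,\dots,z_q$ lie in a Euclidean ball of radius $R$. Suppose that no value $f_i(z_l)$ lies in $(x,x+s)$, where $s>0$, and that the $q$ sets $\{i:f_i(z_l)>x\}$ are distinct. Then
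\[
R^2\ge\kappa^2s^2(1-H_q/q),\qquad H_q=\sum_{j=1}^q 1/j,
\]
with $\kappa$ as in Assumption~\ref{asG}.
\end{lemma}
\begin{proof}
For $\emptyset\ne I\subset\{1,\dots,q\}$, let $\bar z_I$ be the mean of $\{z_l\}_{l\in I}$ and put $Q(I)=\sum_{l\in I}|z_l-\bar z_I|^2$. The mean minimizes the sum of squared distances, so $Q(\{1,\dots,q\})\le qR^2$.

For any two of the points, some $f_i$ differs by at least $s$. Hence they are at distance at least $s$, and
\[
Q(\{1,\dots,q\})=q^{-1}\sum_{l<l'}|z_l-z_{l'}|^2\ge(q-1)s^2/2 .
\]
Since $H_q\ge1$, this settles the general case.

In the affine case, we prove $Q(I)\ge s^2(|I|-H_{|I|})$ by induction on $|I|$. The case $|I|=1$ is trivial. Otherwise, some $f_i$ splits $I$ into nonempty parts $I_1$ and $I_2$, of sizes $a$ and $b$, with $f_i\ge x+s$ on the first part and $f_i\le x$ on the second. Since $f_i$ is affine, the same inequalities hold at the two means. Therefore $|\bar z_{I_1}-\bar z_{I_2}|\ge s$, and
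\[
Q(I)=Q(I_1)+Q(I_2)+\frac{ab}{a+b}|\bar z_{I_1}-\bar z_{I_2}|^2\ge s^2\Big(a+b-H_a-H_b+\frac{ab}{a+b}\Big).
\]
Finally, $jb\ge b+j-1$ gives
\[
H_a+H_b-H_{a+b}=\sum_{j=1}^a\frac{b}{j(b+j)}\le\sum_{j=1}^a\frac{b^2}{(b+j-1)(b+j)}=\frac{ab}{a+b}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lemmix}
If Assumption~\ref{asM} holds and $m+\nu=o(M)$, then $G_m\to0$ in probability.
\end{lemma}
\begin{proof}
Write $\bar F=1-F$. The noise is ergodic, so $\Pr(V^N_{(m+1)}>x)\to1$ whenever $\bar F(x)>0$. This proves the lemma if $F$ has a finite right endpoint.

Otherwise $F$ is in the Gumbel domain, since $a_n\to\infty$ in the Fr\'echet domain. Thus $n\bar F(b_n+a_ny)\to e^{-y}$ for suitable $b_n\to\infty$. Given $x$, take the largest $n$ with $b_n\le x$. For fixed $s>0$ and $y$, and for large $x$, we have $\bar F(x)\ge\bar F(b_{n+1})$ and $\bar F(x+s)\le\bar F(b_n+a_ny)$. Letting $x\to\infty$ and then $y\to\infty$ gives $\bar F(x+s)/\bar F(x)\to0$. Moreover, with $\ell(x)=\lceil1/\bar F(x)\rceil$, the definition of the extremal index gives
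\[
\Pr\Big(\max_{1\le i\le\ell(x)}\varepsilon_i>x\Big)\to1-e^{-\theta}=:2c\qquad(x\to\infty).
\]

Fix $t>0$ and $0<\eta\le\min(c/8,1/64)$. Put $x_j=jt/2$, $\ell_j=\ell(x_j)$ and $u_j=M\bar F(x_j)$. Choose $j_0$ so that, for $j\ge j_0$, we have $u_{j+1}\le\eta u_j$ and the last displayed probability at $x_j$ is at least $3c/2$. Let $E_j$ be the event that no noise component lies in $(x_j,x_{j+1}]$ and at least one exceeds $x_{j+1}$. If $G_m>t$ and $V^N_{(m+1)}>x_{j_0}$, then some $E_j$ with $j\ge j_0$ occurs. Below, $C$ does not depend on $\eta$ or $M$.

Since $\Pr(E_j)\le u_{j+1}\le\eta u_j$, the indices with $u_j<\eta^{-1/2}$ contribute at most $2\sqrt\eta$ in total.

Now let $u_j\ge\eta^{-1/2}$, and put $r=\lfloor\min(u_j/8,\sqrt M)\rfloor\ge1$. Take $4r$ consecutive segments of $\{1,\dots,M\}$ of length $h=\lfloor M/(4r)\rfloor$. Then $h\ge\ell_j$ and $h\ge M/(8r)$. Among the $2r$ odd-numbered segments, at least $r$ contain at most $\nu/r$ indices of $S$. Each of these contains at least $h/(2\ell_j)$ disjoint blocks of length $\ell_j$, and hence a block with at most $16\ell_j\nu/M$ indices of $S$. Since $\ell_j\bar F(x_j)\le2$, such a block has a noise component in $(x_j,x_{j+1}]$ with probability at least $3c/2-2\eta-32\nu/M$, which is at least $c$ for large $M$.

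The $r$ blocks are at least $h\ge\sqrt M/8$ apart. The probability $p_k$ that the first $k$ blocks all miss the interval satisfies $p_k\le(1-c)p_{k-1}+\alpha(h)$. Hence
\[
\Pr(E_j)\le(1-c)^r+\alpha(h)/c\le C/u_j+C/\ln M .
\]
The numbers $u_j\le M$ decrease geometrically. So there are at most $1+\ln M/\ln(1/\eta)$ such indices $j$, and their reciprocals $1/u_j$ sum to at most $2\sqrt\eta$. We obtain $\limsup_M\Pr(G_m>t)\le C\sqrt\eta+C/\ln(1/\eta)$. Let $\eta\to0$.
\end{proof}

\section{Consistency Analysis}
We use the Gaussian isoperimetric inequality (Borell, 1975; Sudakov and Tsirelson, 1978). Let $\gamma$ be the standard Gaussian measure, and let $A^R$ be the closed $R$-neighborhood of a closed set $A$. If $\gamma(A)=\Pb(a)$, then $\gamma(A^R)\ge\Pb(a-R)$. In particular, a $1$-Lipschitz function $f$ with median zero satisfies $\gamma(f>x)\le\Pb(x)$ and $\gamma(f\le-x)\le\Pb(x)$ for $x>0$. Also,
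\[
\Pb(a-R)=\int_a^\infty\varphi(u)e^{uR-R^2/2}\,du\ge e^{aR-R^2/2}\,\Pb(a).
\]
Consequently,
\begin{equation}\label{iso}
\gamma(A)\le\Pb(a)\quad\Longrightarrow\quad\gamma(A)\le e^{-aR+R^2/2}\,\gamma(A^R).
\end{equation}

\begin{theorem}\label{thgap}
Let Assumption~\ref{asG} hold, and let $\lambda\ge1$ satisfy $\Pb(\lambda)\ge2(m+\nu)/M$. Then, for every $t>0$,
\begin{equation}\label{gapineq}
\Pr(G_m>\sigma t)\le60\,\min(m,\lambda^2)\,(1+t\lambda)^3\exp\big(-\kappa t\lambda+t^2/2\big).
\end{equation}
\end{theorem}
\begin{proof}
After an affine change of the noise, $\sigma=1$ and the common median of the $f_i(Z)$ is zero. The bound exceeds one if $t\lambda\le4$, so let $t\lambda>4$. Put
\[
s=t-1/\lambda,\qquad R=\kappa(t-2/\lambda)\ge1/\lambda .
\]
For $x\in\lambda^{-1}\mathbb Z$ and $I\subset N$ with $1\le|I|\le m$, define the closed set
\[
A_{x,I}=\Big\{z:\ \min_{i\in I}f_i(z)\ge x+s,\quad x-1/\lambda\le\max_{j\in N\setminus I}f_j(z)\le x\Big\}.
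\]
These sets cover $\{G_m>t\}$. Indeed, if the $k$th spacing exceeds $t$, let $I$ index the $k$ largest noise components, and obtain $x$ by rounding $V^N_{(k+1)}$ up to $\lambda^{-1}\mathbb Z$.

\emph{Each set is small.} On $A_{x,I}$, a fixed $i\in I$ has $\varepsilon_i>x$, and at most $m+\nu$ of $\varepsilon_1,\dots,\varepsilon_M$ exceed $x$. Lemma~\ref{lemdeloc} gives $\gamma(A_{x,I})\le\Pb(\lambda)$. Since also $\varepsilon_j\le x$ for a fixed $j\in N\setminus I$, the tail bounds above give $\gamma(A_{x,I})\le\Pb(|x|)$ for $x\ne0$. With $\lambda_x=\max(\lambda,|x|)$, \eqref{iso} yields
\begin{equation}\label{step1}
\gamma(A_{x,I})\le e^{-R\lambda_x+t^2/2}\,\gamma(A_{x,I}^R).
\end{equation}

\emph{The enlarged sets overlap little.} Fix $x$, and suppose that $z$ lies in $A^R_{x,I}$ for $q$ different sets $I$. For each of them, choose a point of $A_{x,I}$ within distance $R$ of $z$. Lemma~\ref{lemover} applies to these points and to $\{f_i\}_{i\in N}$. Since $R/(\kappa s)=1-1/(s\lambda)$,
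\[
\frac2{\sqrt q}\ge\frac{H_q}q\ge1-\Big(1-\frac1{s\lambda}\Big)^2\ge\frac1{t\lambda}.
\]
Thus $q\le4(t\lambda)^2$. Put $U_x=\bigcup_IA^R_{x,I}$. Summing \eqref{step1} over $I$ and $x$ gives
\begin{equation}\label{step2}
\Pr(G_m>t)\le4(t\lambda)^2e^{t^2/2}\sum_xe^{-R\lambda_x}\gamma(U_x).
\end{equation}

\emph{The sum over levels.} We bound it in two ways. First, $\gamma(U_x)\le1$ and $R\ge1/\lambda$ give
\[
\sum_xe^{-R\lambda_x}\gamma(U_x)\le e^{-R\lambda}\Big(2\lambda^2+1+\frac2{1-e^{-R/\lambda}}\Big)\le7\lambda^2e^{-R\lambda}.
\]
Second, the order statistics of $\{f_j(z)\}_{j\in N}$ are $1$-Lipschitz in $z$. If $z\in U_x$, then for some $k\le m$ the $(k+1)$th largest of them lies in $[x-1/\lambda-R,\,x+R]$. Hence each $z$ lies in at most $m(2R\lambda+2)\le2mt\lambda$ of the sets $U_x$, and the sum is at most $2mt\lambda\,e^{-R\lambda}$.

Since $2t\lambda>7$, the sum is at most $2t\lambda\min(m,\lambda^2)e^{-R\lambda}$. Substituting this in \eqref{step2}, and using $e^{-R\lambda}\le e^2e^{-\kappa t\lambda}$ and $8e^2<60$, proves \eqref{gapineq}.
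\end{proof}

\begin{theorem}\label{thmain}
Fix $\Delta$ and $J$, and let the floor be arbitrary. Suppose that $m+\nu=o(M)$ and that Assumption~\ref{asG} or Assumption~\ref{asM} holds.

(a) For arbitrary deterministic shifts, $\mathrm{FWER}_{\mathrm{GSDT}}\to0$.

(b) If $\nu\le m$, then $\Pr(\hat S\ne S)\le\Pr(\Omega_D^c)+o(1)$. In particular, $\Pr(\Omega_D)\to1$ implies asymptotic exact order recovery, with no condition on the distances between the shifts.

(c) If $\nu>m$, the conclusion of (b) holds provided that $\Pr(\Omega_S)\to1$.

\noindent The same conclusions hold for any noise such that $G_m\to0$ in probability.
\end{theorem}
\begin{proof}
Under Assumption~\ref{asG}, apply Theorem~\ref{thgap} with $\lambda=\Pb^{-1}(2(m+\nu)/M)\to\infty$ to get $G_m\to0$ in probability. Under Assumption~\ref{asM}, use Lemma~\ref{lemmix}. Hence $\Pr(G_m>w)\to0$, and Lemma~\ref{lempath} gives all the claims.
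\end{proof}

\textbf{Remark 2.} Under the hypotheses of Theorem~4 of Kharin (2026), Lemmas~1 and~2 of that paper give $\Pr(\Omega_S)\to1$ and $G_1\to0$ in probability. So GSDT with $m=1$ has all the guarantees of that theorem, and it needs no dither.

\medskip
\textbf{Corollary 1.} Let Assumption~\ref{asG} or~\ref{asM} hold. Suppose that the noise law does not depend on $M$, is ergodic, and has an interval as its marginal support (the last condition is automatic under Assumption~\ref{asG}). Then Theorem~\ref{thmain}(a,b) holds with $m=\lfloor M/2\rfloor$ for every $\nu=o(M)$.
\begin{proof}
The marginal quantile function $F^{-1}$ is continuous on $(0,1)$. Fix $\rho\in(0,1/2)$. By the ergodic theorem and $\nu=o(M)$, we have $V^N_{(k)}-F^{-1}(1-k/M)\to0$ in probability, uniformly over $\rho M\le k\le M/2+1$. Hence the largest spacing of rank between $\rho M$ and $M/2$ tends to zero in probability. This remains true for some sequence $\rho=\rho_M\to0$. The first $\lceil\rho_MM\rceil$ spacings are covered by Theorem~\ref{thgap} or Lemma~\ref{lemmix}. Thus $G_{\lfloor M/2\rfloor}\to0$ in probability.
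\end{proof}

\section{Convergence analysis}
We now quantify Theorem~\ref{thmain} and show that the resulting exponent is optimal. Except in Corollary~3, we assume $\nu\le m\le M/26$ and put
\[
\lambda=\Pb^{-1}(4m/M)\ge1,\qquad\tau=\Delta\lambda/\sigma .
\]
If $m=o(M)$, then $\lambda\sim\sqrt{2\ln(M/m)}$.

\begin{theorem}\label{thrate}
Let Assumption~\ref{asG} hold and $J\ge\max(2,\tau)$. For any shifts and any floor, both $\mathrm{FWER}_{\mathrm{GSDT}}$ and $\Pr(\{\hat S\ne S\}\cap\Omega_D)$ are at most
\[
164\,\min(m,\lambda^2)\,(1+\tau)^3\exp\big(-\kappa\tau+\Delta^2/(2\sigma^2)\big).
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lempath}, both are at most $\Pr(G_m>w)$. Apply Theorem~\ref{thgap} with $t=w/\sigma$. Here $\tau-1\le t\lambda\le\tau$, and $60e<164$.
\end{proof}

Take $\Tf=-\infty$ and define the minimax risk
\[
\mathcal R_\kappa=\inf_{\hat\nu}\ \sup\ \Pr\big(\{\hat\nu\ne\nu\}\cap\Omega_D\big).
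\]
The infimum is over all estimators, which may be randomized and may use $m$, $\Delta$ and $\sigma$. The supremum is over all shifts with $\nu\le m$ and all stationary noise satisfying Assumption~\ref{asG}. For $\kappa=1$, the noise is restricted to be Gaussian.

\begin{theorem}\label{thlow}
(a) There is an absolute constant $c>0$ such that, for $\Delta\le\sigma\lambda$,
\[
\mathcal R_1\ge c\,\lambda^{-1}\exp\big(-\tau-\Delta^2/(2\sigma^2)\big).
\]
(b) Fix $\Delta$ and $\sigma$, and let $m=o(M)$. For both $\kappa=1$ and $\kappa=1/\sqrt2$,
\[
\ln\mathcal R_\kappa=-(\kappa+o(1))\,\frac\Delta\sigma\sqrt{2\ln(M/m)},
\]
and GSDT with $J\ge\max(2,\tau)$ attains this exponent.
\end{theorem}
\begin{proof}
Let $\sigma=1$ and $p=\lceil M/m\rceil$. Each residue class modulo $p$ has between $1$ and $m$ members in $\{1,\dots,M\}$. We use $p$-periodic noise whose values over one period are exchangeable, so that the noise is stationary. The shifts are either all zero or equal to a positive constant on one class. The data then reduce to a vector $Y\in\mathbb R^p$. Fix an estimator, let $\mathcal R$ be its worst-case risk, and let $\psi(Y)$ be the conditional probability that it returns $0$.

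(a) Let the $p$ noise values be i.i.d.\ standard normal, and put $\beta=\Pb^{-1}(1/p)\ge\lambda$. Since $\Pb(\lambda)\le8\Pb(\beta)$ and $\Pb(\lambda+y)\le e^{-\lambda y}\Pb(\lambda)$ for $y\ge0$, we have $\beta\le\lambda+(\ln8)/\lambda\le4\lambda$. Put $\mu=\beta+\Delta$, and consider the disjoint events
\[
B_j=\{Y_j>\mu,\ Y_l\le\beta\text{ for all }l\ne j\}.
\]
The subscript $0$ will denote the model with no shifts. Recall that $\varphi(u)/(2u)\le\Pb(u)\le\varphi(u)/u$ for $u\ge1$. Hence, for $\Delta\le\lambda$,
\begin{equation}\label{lowgap}
\sum_j{\Pr}_0(B_j)=\Big(1-\frac1p\Big)^{p-1}\frac{\Pb(\beta+\Delta)}{\Pb(\beta)}\ge\frac{e^{-\beta\Delta-\Delta^2/2}}{4e}\ge\frac{e^{-\lambda\Delta-\Delta^2/2}}{32e}.
\end{equation}
The model with no shifts gives $\mathcal R\ge\sum_j\E_0[(1-\psi)\mathbf 1_{B_j}]$. If class $j$ is shifted by $\mu$, then $B_j\subset\Omega_D$, and on $B_j$ the likelihood ratio $e^{\mu Y_j-\mu^2/2}$ is at least $e^{\beta^2/2}$. Averaging over $j$ gives
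\[
\mathcal R\ge e^{\beta^2/2}\,\Pb(\beta)\sum_j\E_0[\psi\mathbf 1_{B_j}]\ge\frac1{24\lambda}\sum_j\E_0[\psi\mathbf 1_{B_j}].
\]
Thus $(1+24\lambda)\mathcal R\ge\sum_j\Pr_0(B_j)$, and \eqref{lowgap} proves (a).

(b) The upper bounds follow from Theorem~\ref{thrate}, and the lower bound for $\kappa=1$ follows from (a). It remains to prove the lower bound for $\kappa=1/\sqrt2$.

Fix $\eta\in(0,1)$, and let $Z_1,\dots,Z_p,W$ be i.i.d.\ standard normal. Let $j^*$ be the index of the largest $Z_j$, and let $\Gamma$ be the difference between the two largest $Z_j$. Define the noise value on class $j$ as
\[
D\big(\mathbf 1_{\{j=j^*\}}-\tfrac12\big)+\eta W,\qquad D=\sqrt{2(1-\eta^2)}\,(\Gamma-\eta)_+ .
\]
This function of $(Z,W)$ is continuous and piecewise affine, with gradient norm at most one. So Assumption~\ref{asG} holds.

Theorem~\ref{thgap}, applied to $Z_1,\dots,Z_p$, and \eqref{lowgap} show that $\ln\Pr(\Gamma>v)\sim-v\lambda$ for each fixed $v>0$. Consequently $\Pr(\Gamma\le\eta)\to1$, and $\pi_M=\Pr(\Delta<D\le2\Delta)$ satisfies
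\[
\ln\pi_M\sim-\lambda\Big(\eta+\frac\Delta{\sqrt{2(1-\eta^2)}}\Big).
\]

Let $j$ be uniform on the classes, and let $u$ have the law of $D$ given $\Delta<D\le2\Delta$. Take them independent of each other and of the noise. Write $e_j$ for the $j$th unit vector and $\mathbf e$ for the vector of ones. Since $j^*$ is uniform and independent of $(D,W)$, the model with no shifts gives
\[
\mathcal R\ge\pi_M\,\E\big[1-\psi\big(ue_j+(\eta W-u/2)\mathbf e\big)\big].
\]
Now shift class $j$ by $u$. On $\{\Gamma\le\eta\}$, we have $Y=ue_j+\eta W\mathbf e$, and $\Omega_D$ holds. Averaging over $(j,u)$ gives
\[
\mathcal R\ge\Pr(\Gamma\le\eta)\,\E\big[\psi(ue_j+\eta W\mathbf e)\big].
\]
Given $(j,u)$, the two expectations are the error probabilities of a test between $\mathcal N(-u/2,\eta^2)$ and $\mathcal N(0,\eta^2)$. Their sum is at least $2\Pb(u/(4\eta))\ge2\Pb(\Delta/(2\eta))$. Thus $\mathcal R\ge\pi_M\Pb(\Delta/(2\eta))$ for large $M$. Take logarithms, divide by $\lambda$, and let $M\to\infty$ and then $\eta\to0$.
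\end{proof}

\textbf{Remark 3.} For Gaussian noise and fixed $\Delta/\sigma$, the bounds of Theorems~\ref{thrate} and~\ref{thlow}(a) differ by a factor $O(\lambda^6)$. We have not determined the exact power of $\lambda$. The constants are not optimized, and the upper bound is informative only for large $\tau$.

\medskip
No threshold selects the true model on $\{V^S_{(\nu)}\le V^N_{(1)}\}$. The next result shows that GSDT can asymptotically match this limit.

\medskip
\textbf{Corollary 2.} Let the noise be stationary Gaussian, with variance at most $\sigma^2$ and $\mathrm{Var}(\varepsilon_i\mid\varepsilon_j,\,j\ne i)\ge\sigma_0^2$ for a fixed $\sigma_0>0$. Suppose $1\le\nu\le m$ and $\ln m=o(\ln M/(\ln\ln M)^2)$. Take $\Delta=3\sigma(\ln\lambda)/\lambda$, $J\ge\max(2,\tau)$ and $\Tf=-\infty$. Then, uniformly in the shifts,
\[
\Pr(\hat S\ne S)=\Pr\big(V^S_{(\nu)}\le V^N_{(1)}\big)+o(1).
\]
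\begin{proof}
Here $\tau=3\ln\lambda$, so the bound of Theorem~\ref{thrate} tends to zero. It remains to show that $\Pr(0<V^S_{(\nu)}-V^N_{(1)}\le\Delta)\to0$. Nazarov's inequality (Chernozhukov et al., 2017) states that a Gaussian vector $X\in\mathbb R^\nu$ with variances at least $\sigma_0^2$ satisfies
\[
\Pr(X\le y+\Delta)-\Pr(X\le y)\le(\Delta/\sigma_0)(\sqrt{2\ln\nu}+2),\qquad y\in\mathbb R^\nu,
\]
where the inequalities between vectors are coordinatewise. Apply it to $(-V_i)_{i\in S}$, conditionally on the noise components. The right-hand side tends to zero by the condition on $m$.
\end{proof}

Theorem~\ref{thgap} also applies to DSDT itself. Put $\rho_K=\E[(\min(G_1,\Delta)/\Delta)^K]$. Theorem~5 of Kharin (2026) bounds the FWER of DSDT with $K$ dithers by $\rho_K+\Pr(V^N_{(1)}\ge\T_{\max})$, where $\T_{\max}$ is the starting threshold. It bounds the risk by the same quantity plus the probability that the separation or the margin condition fails.

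\medskip
\textbf{Corollary 3.} Let Assumption~\ref{asG} hold, with $\lambda=\Pb^{-1}(2(\nu+1)/M)\ge1$ and $\Delta\le\sigma\lambda$. Then $\rho_K\le C_K(\sigma/(\Delta\lambda))^K$, where $C_K$ depends only on $K$. In particular, for $\nu=o(M)$, Theorem~4 of Kharin (2026) remains true with its Assumption~2(a) replaced by our Assumption~\ref{asG}.
\begin{proof}
Put $\tau=\Delta\lambda/\sigma$. For $t\le\lambda$, we have $\kappa t\lambda-t^2/2\ge t\lambda/5$. Theorem~\ref{thgap} with $m=1$ gives
\[
\rho_K=\tau^{-K}\int_0^\tau Ky^{K-1}\Pr(G_1>\sigma y/\lambda)\,dy\le60K\tau^{-K}\int_0^\infty y^{K-1}(1+y)^3e^{-y/5}\,dy.\qedhere
\]
\end{proof}

\section{Extensions and Generalizations}
1. The dependence conditions can be dropped entirely for almost all grid sizes. Let the noise be any fixed stationary sequence with $\E|\varepsilon_1|<\infty$ and $\E e^{u\varepsilon_1}<\infty$ for all $u>0$, and let $m+\nu\le r$ for a fixed integer $r$. Then the conclusions of Theorem~\ref{thmain} hold along a set of values $M$ of logarithmic density one.

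To prove this, put $\mu_n=\E\max_{1\le i\le n}\varepsilon_i$. Jensen's inequality gives $\mu_n\le u^{-1}\ln(n\E e^{u\varepsilon_1})$ for every $u>0$, so $\mu_n=o(\ln n)$. Let $\varepsilon_{(1)}\ge\dots\ge\varepsilon_{(M)}$ be the ordered noise values, so that $G_m\le\varepsilon_{(1)}-\varepsilon_{(r+1)}$. Among $2r$ disjoint blocks of length $\lfloor M/(2r)\rfloor$, at least $r$ have maximum at most $\varepsilon_{(r+1)}$. Summing the differences between $\varepsilon_{(1)}$ and the block maxima gives $\E G_m\le2(\mu_M-\mu_{\lfloor M/(2r)\rfloor})$. The increment $\mu_{j+1}-\mu_j\ge0$ enters this bound only if $j<M<2r(j+1)$. Therefore
\[
\sum_{M=2r}^n\frac{\E G_m}M\le2(\mu_n-\mu_1)\ln(4r)=o(\ln n),
\]
and $\E G_m\to0$ along a set of logarithmic density one. Along this set, $G_m\to0$ in probability, as required.

The exceptional set cannot be removed from the last statement. For i.i.d.\ Poisson noise with $\nu=0$ and $M=\lfloor1/\Pr(\varepsilon_1\ge k)\rfloor$, exactly one value reaches $k$ with probability tending to $e^{-1}$. In that case $G_1\ge1$.

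2. Lemma~\ref{lempath} holds for every realization, and $G_m$ does not involve the values of the shifts. So Theorems~\ref{thmain} and~\ref{thrate} allow random shifts that depend on the noise in any way, provided that the set $S$ is deterministic.

3. Rounding the data to multiples of $q$ changes each spacing by at most $q$. Hence Theorem~\ref{thmain}(a,b) holds for rounded data if $q<w$ and $\Omega_D$ is defined from the rounded values.

\section{Conclusion}
For stationary Gaussian noise and its Lipschitz functionals, step-down thresholding recovers the model order without separation between the shifts and without mixing conditions. The error of GSDT has the minimax exponent in both classes. The underlying spacing inequality also extends the guarantees of DSDT to these classes. For other light-tailed noise with a positive extremal index, a logarithmic mixing rate is enough to remove separation. The exact polynomial factor in the minimax risk remains open.

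\end{document}
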